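# Aligning 3D Rigid Structures: A Subquadratic Approximation Scheme and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we consider the alignment problem on which prototype learning for 3D rigid structures depends: given two sets of $m$ points in $\mathbb R^3$, find a rigid transformation and a one-to-one matching of minimum total Euclidean length. For fixed $\epsilon,\gamma>0$ and integer coordinates bounded by $\Delta$, we give a randomized $(1+\epsilon)$-approximation algorithm that runs in $O(m^{3/2+\gamma}\log^2\Delta)$ time on a real RAM. The earlier scheme of Ding and Xu has exponent 8. We also prove that, under the randomized Strong Exponential Time Hypothesis, no approximation scheme runs in $\mathrm{poly}(1/\epsilon)\,m^{3/2-\gamma}$ time. The two bounds allow different dependence on $\epsilon$; with polynomial dependence, our algorithm has exponent $5/2$.

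## 1 Introduction

To learn prototypes from geometric objects, one has to compare objects whose positions and point labels are unknown. Ding, Berezney and Xu [8], motivated by the organization of chromosomes in the cell nucleus, do this with the *alignment cost*: the minimum cost of a bipartite matching over all rigid transformations. They show that once the pairwise alignment costs are known, $k$-prototype learning reduces to metric $k$-median with a loss of a factor 2.

Alignment is therefore the bottleneck, and [8] offers two ways to compute it. One is an approximation scheme that takes $O(\epsilon^{-9}m^8\log^6m)$ time [9]. The other is the *multi-level net*, a heuristic that repeatedly refines the most promising regions of the rotation group. We ask how many regions must be kept to guarantee the answer, how quickly they can be evaluated, and whether a different method could avoid the search.

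**Related work:** Cabello *et al.* [6] gave a $(2+\epsilon)$-approximation for rigid transformations in the plane, and Klein and Veltkamp [14] gave constant-factor approximations in fixed dimension. Ding and Xu [9] obtained an approximation scheme. The usual way to generate rotations in 3D is to guess the partners of at least two anchor points, which already gives about $m^2$ candidates. Other work accepts an error that depends on the diameter [10], uses a sliced distance on voxel grids [15], or concentrates on the plane [4]. Bringmann *et al.* [5] proved conditional lower bounds for translations, which need either unequal sizes or growing dimension. We know of no earlier subquadratic approximation scheme for arbitrary 3D point sets.

**Our contributions and main ideas:** The exponent $3/2$ arises in three ways.

First, the rotations of cost at most $\tau$ have a net of size $O(m^{3/2})$ at accuracy $\tau$, and this is tight (Theorem 1). If there were more of them, their products would make the structure closer to spherically symmetric than $m$ points can be.

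Second, for fixed $\epsilon$ the whole net can be evaluated in little more time than it takes to list it. For polynomially bounded integer coordinates, this gives a randomized $(1+\epsilon)$-approximation in $O(m^{3/2+\gamma})$ time (Theorem 2). We write each candidate as a short product of a few rotations, compute matchings only for those few, and combine the matchings by sampling.

Third, assuming the randomized Strong Exponential Time Hypothesis, no scheme that is polynomial in $1/\epsilon$ has an exponent below $3/2$, whatever the degree of the polynomial (Theorem 3). We store almost $\frac32\log_2m$ Boolean variables in one rotation and build a structure whose matching cost reads them.

The second and third results are not matching bounds for one class of algorithms, because the hard instances use $\epsilon=m^{-c}$ for a small constant $c>0$. For schemes polynomial in $1/\epsilon$, we place the best exponent between $3/2$ (conditionally) and $5/2$.

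## 2 Preliminaries

**Definition 1 (Alignment [8]).** *An $m$-rigid structure is a set of $m$ points in $\mathbb R^3$. For two such structures, $Cost(P,Q)$ is the minimum total Euclidean length of a perfect matching between them. The alignment cost $\mathcal A(P,Q)$ is the minimum of $Cost(gP+v,Q)$ over $g\in O(3)$ and $v\in\mathbb R^3$.*

We identify a structure with its counting measure. For a signed measure $\mu$ of total mass zero, let
$$\|\mu\|=\max\Big\{\int f\,d\mu : f\text{ is 1-Lipschitz}\Big\}.$$
By Kantorovich duality, $Cost(P,Q)=\|P-Q\|$. A real Lipschitz function on a subset of $\mathbb R^3$ extends to $\mathbb R^3$ with the same constant.

**Definition 2 (Displacement).** *For rotations $g,g'$, put*
$$F(g)=\|gP-Q\|,\qquad H(g)=\|gP-P\|,\qquad D(g,g')=\sum_{p\in P}|gp-g'p|.$$

Both $F$ and $H$ are 1-Lipschitz for $D$, and $D(hg,hg')=D(g,g')$. The triangle inequality gives
$$H(g^{-1})=H(g),\qquad H(gh)\le H(g)+H(h),\qquad H(g^{-1}h)\le F(g)+F(h).\tag{1}$$

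Since $D$ comes from a seminorm on $3\times3$ matrices, a $D$-ball of radius $C\rho$ is covered by $O(C^9)$ balls of radius $\rho$. An ellipsoidal rounding of $v\mapsto\sum_p|\langle v,p\rangle|$, computable in near-linear time [7], gives coordinates in which $D$ is Euclidean up to a constant factor. The *$\rho$-grid* is a cubical grid in these coordinates whose cells have side $\Theta(\rho)$ and $D$-diameter at most $\rho$.

Input coordinates are integers in $[-\Delta,\Delta]$, where $\Delta\ge2$. Our algorithms use a real RAM that can locate grid cells and solve algebraic systems of constant size. We need the following results.

**Fact 1** ([1]). *In $\mathbb R^3$, a perfect matching of length at most $(1+\epsilon)Cost(P,Q)$ can be found deterministically in $m\cdot\mathrm{poly}(\log m,1/\epsilon)$ time.*

**Fact 2** (Raikov [17]). *Nonempty compact subsets of a circle of length 1 satisfy $|A+B|\ge\min\{1,|A|+|B|\}$.*

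**Fact 3** ([18, Proposition 2]). *Let $G$ be convex, with a $\beta$-Lipschitz gradient and a minimizer $u^*$. Put $x_0=y_0=0$, $x_i=y_{i-1}-(\nabla G(y_{i-1})+z_i)/\beta$ and $y_i=x_i+\frac{i-1}{i+2}(x_i-x_{i-1})$, where the errors $z_i$ are arbitrary. Then*
$$G(x_i)-G(u^*)\le\frac{2\beta}{(i+1)^2}\Big(|u^*|+\frac2\beta\sum_{j\le i}j|z_j|\Big)^2.$$

The randomized Strong Exponential Time Hypothesis (SETH) [12] says that for every $c>0$ there is a clause width for which CNF satisfiability on $N$ variables has no bounded-error $O(2^{(1-c)N})$-time algorithm.

## 3 Alignment

In this section, we first give the algorithm and then justify its steps. It searches over $SO(3)$, so we run it on both $P$ and a mirror image of $P$. A cell is *near* a set of rotations if their distance is at most a sufficiently large constant times $\tau$.

**Algorithm: multi-level net with a guarantee**

1. Move the means of $P$ and $Q$ to the origin. Put $\tau=2\sum|p|+2\sum|q|$, and let $N_{\tau'}=\{I\}$ for all $\tau'\ge\tau$.
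2. While $\tau\ge1/(100\Delta)$, do the following.
   (a) Choose one rotation in each cell of the $(\tau/2)$-grid that meets $SO(3)$ and is near $N_\tau$.
   (b) Estimate $F$ at these rotations within $\tau/2$. Let $N_{\tau/2}$ consist of those with estimate at most $3\tau/2$.
   (c) If $N_{\tau/2}$ is empty, go to Step 4. Otherwise halve $\tau$.
3. Compute a 2-approximate matching for some $g\in N_\tau$. Output the isometry it defines, and stop.
4. Choose one rotation in each cell of the $\epsilon\tau$-grid that meets $SO(3)$ and is near $N_{8\tau}$. Combine these with the translations in a grid of spacing $\epsilon\tau/m$ in the ball of radius $5\tau/m$. Estimate all costs within $\epsilon\tau$, and output the best transformation.

### 3.1 The size of the net

**Theorem 1.** *For any two $m$-rigid structures and any $\tau>0$, the set $\{g\in SO(3):F(g)\le\tau\}$ is covered by $O(m^{3/2})$ $D$-balls of radius $\tau$.*

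*Proof.* By (1), it suffices to cover $A_\tau=\{g:H(g)\le\tau\}$ by that many balls of radius $O(\tau)$. Put $a=\sum|p|$ and $\eta=\tau/a$. Since $D\le2a$, we may assume that $\eta$ is small.

Let $\angle(x,P)$ be the least angle between $x$ and a nonzero point of $P$. From $|x-q|\ge|x|\angle(x,q)/\pi$, we get
$$H(g)\ge\frac1\pi\sum_p|p|\,\angle(gp,P).\tag{2}$$
We call a rotation about a given axis a *twist*. Let $M=\sum_{p\ne0}pp^T/|p|$, which has trace $a$.

*Case 1: $\|M-\frac a3I\|_{op}\ge a/100$.* Some eigenvalue of $M$ is at least $a/200$ away from the other two. Let $u$ be its unit eigenvector. For each unit vector $v$, the function $p\mapsto\langle v,p\rangle^2/|p|$ is 2-Lipschitz. Hence $\|gMg^T-M\|_{op}\le2\tau$ for $g\in A_\tau$, and $gu$ is within $O(\eta)$ of $\pm u$.

Thus $g$ is within $D$-distance $O(\tau)$ of one of two cosets of the group of twists about $u$. By (1), it remains to cover the twists about $u$ with $H=O(\tau)$.

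Let $b=\sum_p\mathrm{dist}(p,\mathbb Ru)$. Twists whose angles differ by $\theta$ are at distance at most $b\theta$, so we may assume $b>\tau$. Apply (2) to the projection of $P$ onto $u^\perp$. A twist with $H=O(\tau)$ sends at least half of the projected points, weighted by length, to within angle $O(\tau/b)$ of one of $m$ fixed directions. By Fubini's theorem, the angles of such twists have measure $O(m\tau/b)$.

The same bound holds for the $(\tau/b)$-neighborhood of these angles, where $H$ is still $O(\tau)$. So $O(m)$ balls suffice.

*Case 2: $\|M-\frac a3I\|_{op}<a/100$.* Let $\alpha$ be the Haar probability of $A_{2\tau}$. Take a maximal $\eta$-separated subset of $A_\tau$ in operator norm. The balls of radius $\eta/2$ around its points are disjoint and lie in $A_{2\tau}$, so it has $O(\alpha/\eta^3)$ points. It therefore suffices to show that $\alpha=O(m^{3/2}\eta^3)$.

Give the direction $p/|p|$ probability $|p|/a$. Draw caps of radius $C\eta$ around the directions of $P$, for a large constant $C$. By (2), each $g\in A_{2\tau}$ sends 99% of the probability into these caps. Hence 98% of the probability lies on directions $x$ that at least half of $A_{2\tau}$ sends into the caps. Among these directions are $x,x'$ with $|\langle x,x'\rangle|\le0.6$, because $0.98\cdot0.6^2>\frac13+\frac1{100}$.

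A subset of $A_{2\tau}$ of measure at least $\alpha/(2m)$ sends $x$ into a single cap. Multiply it on the left by the inverse of one of its members. The result lies in $A_{4\tau}$ and moves $x$ by $O(\eta)$.

Write each of these rotations as a twist about $x$, followed by the shortest rotation from $x$ to its image. The twist has $H=O(\tau)$. Under Haar measure, the image of $x$ and the twist angle are independent and uniform. So the twists with $H=O(\tau)$ have measure $\Omega(\alpha/(m\eta^2))$ in the circle. By Fact 2 and (1), *every* twist about $x$ satisfies
$$H=O(\tau m\eta^2/\alpha).\tag{3}$$

The same holds for $x'$. Some twist about $x'$ takes $x$ to a direction orthogonal to $x$, so by conjugation (3) holds for two orthogonal axes. Euler angles then give (3) on all of $SO(3)$.

On the other hand, a uniformly random direction has expected angle $\Omega(m^{-1/2})$ from any $m$ directions. By (2), the mean of $H$ is $\Omega(a/\sqrt m)$. Comparing with (3) gives $\alpha=O(m^{3/2}\eta^3)$. □

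*Remark 1.* The bound is tight. Partition the unit sphere into $m$ regions of equal area and diameter $O(m^{-1/2})$, and let $P=Q$ have one point in each. Every rotation has cost $O(\sqrt m)$, while $D(g,g')=\Theta(m\|g-g'\|_{op})$.

### 3.2 Combining precomputed matchings

A *bundle* is a list of at most $m$ directed segments $e=(q_e,p_e)$. We identify it with the measure that has mass $+1$ at each $p_e$ and $-1$ at each $q_e$.

**Lemma 1.** *Fix $J$ and $\epsilon$. Bundles of total length at most $\tau$ can be preprocessed separately, each in expected time $m\cdot\mathrm{polylog}\,m$, so that the following holds. Given $J$ of them, $X_1,\dots,X_J$, and rotations $g_1,\dots,g_J$, one can estimate $\|\sum_jg_jX_j\|$ within $\epsilon\tau$, with probability at least $2/3$, in $m^{o(1)}$ time.*

The proof uses random dissections [2], a first-order method on a multiscale graph (compare [13]), and local simulation of an iterative algorithm [16].

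*Proof.* Scale so that $\tau=1$. Let $\delta$ be a small constant depending on $J$ and $\epsilon$, and put $R=4/\delta$. Hidden constants may depend on $J$ and $\delta$, except in bounds that display $\delta$.

**The graph of a bundle.** Delete the segments shorter than $\delta/m$. Define the level $\ell(e)$ by $\delta|e|/2<2^{\ell(e)}\le\delta|e|$. There are $L=O(\log m)$ possible levels up to level 0.

Take a randomly shifted dyadic grid whose level-$\ell$ cells have side $2^\ell$. Choose $\kappa$ with $2^\kappa=\Theta(LR/\delta)$ sufficiently large. Delete a segment if, for some level $\ell$, one of its endpoints is within $2R2^\ell$ of a face of the level-$(\ell+\kappa)$ grid. This has probability at most $24LR/2^\kappa\le\delta/2$. Repeat the shift until the deleted length is at most $\delta$.

An endpoint of $e$ *uses* the cells containing it at levels $\ell(e),\dots,0$. The used cells are the *nodes*, and we place each node at its center. The weight $w(v)$ of a node is the total length of the segments using it, so each level has weight at most 2.

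Join each node below level 0 to its parent. Also join level-$\ell$ nodes at distance at most $R2^\ell$. For a function $f$ on the nodes and an oriented edge $vv'$ whose lower level is $\ell$, put
$$(Bf)_{vv'}=\sqrt{\min\{w(v),w(v')\}}\;\frac{f(v)-f(v')}{2^\ell}.$$
Let $\Pi$ be the orthogonal projection onto the image of $B$.

**Sampling the projection.** Group the level-$\ell$ nodes inside each level-$(\ell+\kappa)$ cell into a *bag*. The bags form a forest. By the deletion rule, every edge lies within a bag or joins a bag to its parent. Assign each edge to its lower bag.

Apply Gram–Schmidt to the vectors $B\mathbf 1_v$, from the lowest level upward. Incomparable subtrees have disjoint edge sets, so the vector obtained from $v$ is supported in the subtree of its bag. We get an orthonormal basis of the image of $B$ in which each edge lies in the support of at most $\omega=8^\kappa L=\mathrm{poly}(L)$ vectors. This takes $O(\omega^2mL)$ time and completes the preprocessing.

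For a basis vector $b$, estimate $\langle b,u\rangle$ by averaging $u_i/b_i$ over $\omega L^7$ coordinates drawn with probabilities $b_i^2$. The variance is at most $\sum_{i\in\mathrm{supp}\,b}u_i^2/(\omega L^7)$. Using these coefficients gives a vector $\tilde\Pi u$ with $\mathbb E|\tilde\Pi u-\Pi u|^2\le L^{-7}|u|^2$. Therefore
$$|\tilde\Pi u-\Pi u|\le L^{-3}|u|\quad\text{with probability at least }1-1/L.\tag{4}$$
Each coordinate of $\tilde\Pi u$ depends on only $\mathrm{poly}(L)$ coordinates of $u$.

**The objective of a query.** Take the disjoint union of the $J$ graphs, with positions rotated by the $g_j$, and let $B$ and $\Pi$ act on each part separately. Let $\mu$ be the sum of the rotated bundles after the deletions. Its norm is within $2J\delta$ of the desired value.

For a function $f$ on the nodes, its value at an endpoint means its value at the lowest node that this endpoint uses. Put $\mathrm{val}(f)=\sum_e(f(p_e)-f(q_e))$.

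A *tour* is a cyclic sequence $b_1,a_1,\dots,b_s,a_s$ of nodes or endpoints in which $b_i$ and $a_i$ belong to the same bundle. The step from $b_i$ to $a_i$ is a *slide*. The *length* of the tour is the sum of all its steps, and its *gain* is
$$\sum_i\big(f(a_i)-f(b_i)-|a_i-b_{i+1}|\big).$$
A tour is *short* if it has at most one slide in each bundle. We use two kinds of *tests*.

- A level-$\ell$ node $v$ with parent $v'$ gives two tests, with *excess* $\pm(f(v)-f(v'))/2^\ell-1$.
- A short tour of level-$\ell$ nodes with diameter at most $R2^\ell$ gives a test whose excess is its gain divided by $2^\ell$.

The weight of a test is the least weight of its nodes. Define
$$\mathrm{pen}(f)=\sum_{\text{tests}}\text{weight}\cdot(\text{excess})_+^2 .$$

Let $f^*$ be an optimal 1-Lipschitz function for $\mu$, evaluated at the nodes. Then $\mathrm{pen}(f^*)=0$, $|Bf^*|^2=O(L)$ and $\mathrm{val}(f^*)\ge\|\mu\|-2J\delta$. Conversely, we claim that every $f$ satisfies
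$$\mathrm{val}(f)\le\|\mu\|+\delta'+4\,\mathrm{pen}(f),\qquad\text{where }\delta'=50J^22^J\delta.\tag{5}$$

The two lowest nodes of a segment $e$ form a one-slide test in each direction. If the larger excess is $x$, then $|f(p_e)-f(q_e)|\le|e|+(x+2)2^{\ell(e)}\le(2+x_+^2)|e|$. Consequently, *clipping* each term of $\mathrm{val}$ to $[-2|e|,2|e|]$ changes the terms by at most $\mathrm{pen}(f)$ in total.

Mark a lightest node of every test with excess above 1, and call a segment *good* if it uses no marked node. The other segments have total length at most $\mathrm{pen}(f)$. They contribute at most $3\,\mathrm{pen}(f)$ to $\mathrm{val}$, and removing them changes $\|\mu\|$ by at most $\mathrm{pen}(f)$.

The good segments, together with an optimal matching from their heads to their tails, form tours of total length at most $2J$. To prove (5), it remains to bound their total gain by $\delta'$.

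Process the bundles one at a time. If a tour has several slides in the current bundle, remove them, and close each remaining arc by one slide from its end to its start. This preserves the total gain and at most doubles the total length. It adds no slide in any other bundle. We end with short tours of total length at most $2^{J+1}J$, in which each good endpoint occurs once.

For such a tour of length $d$, let $\ell$ be the least level that satisfies $2^\ell\ge\delta d$ and is at least $\ell(e)$ for all its endpoints. We have $\ell\le0$ when $\delta$ is small. Replace each endpoint by its level-$\ell$ node. No node used by a good segment is marked, so each value changes by at most $2\cdot2^\ell$. Each position changes by at most $2^\ell$.

The resulting tour is a test with excess at most 1. Hence the original gain is at most
$$7J2^\ell\le7J\delta(2d+\max|e|),$$
where the maximum is over the segments with an endpoint in the tour. Summing over the tours proves (5).

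**Answering the query.** Express $\mathrm{val}$ and $\mathrm{pen}$ in the coordinates $u=Bf$, and use the same formulas for arbitrary $u$. Then $\mathrm{val}$ is linear, and both it and its clipped version are $O(1)$-Lipschitz by Cauchy–Schwarz. Each edge occurs in $O(1)$ tests, none heavier than either of its ends. So $\Phi=5\,\mathrm{pen}-\mathrm{val}$ is convex with an $O(1)$-Lipschitz gradient.

Put $G(u)=\Phi(\Pi u)+\lambda|u|^2$, where $\lambda=\Theta(1/L)$ is small enough that $\lambda|Bf^*|^2\le\delta'$. Then
$$\min G\le-\|\mu\|+2\delta',\qquad G(u)\ge-\|\mu\|-\delta'+\mathrm{pen}(\Pi u)+\lambda|u|^2.\tag{6}$$
Thus $|u^*|=O(\sqrt L)$. Moreover, if $G(u)\le\min G+\delta'$, then $\mathrm{pen}(\Pi u)\le4\delta'$, and the clipped value of $\Pi u$ is $\|\mu\|\pm O(\delta')$.

By Fact 3, such a $u$ is reached in $T=O(\sqrt L)$ iterations if all gradient errors are at most $T^{-2}$. While this holds, Fact 3 and (6) also bound the norms of the iterates by $O(L)$. In the gradient $\Pi\nabla\Phi(\Pi y)+2\lambda y$, replace each $\Pi$ by an independent $\tilde\Pi$. By (4) and induction, all errors are $O(L^{-2})\le T^{-2}$ with probability $1-o(1)$. Finally, estimate the clipped value of $\tilde\Pi x_T$ from $O(1)$ segments sampled in proportion to length.

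We compute a coordinate only when it is requested, and we store the random choices. The tests containing a given edge are found by $O(1)$ grid lookups. Each coordinate of an iterate thus depends on $\mathrm{poly}(L)$ earlier coordinates, and the query takes $L^{O(\sqrt L)}=m^{o(1)}$ time. □

### 3.3 Evaluating the whole net

The next lemma uses a variant of the cube-doubling argument of Babai and Szemerédi [3].

**Lemma 2.** *Fix $\epsilon,\gamma>0$. Given $O(m^{3/2})$ rotations with $F\le\tau$, all their costs can be estimated within $\epsilon\tau$, with probability at least $2/3$, in $O(m^{3/2+\gamma})$ time.*

*Proof.* Fix one given rotation $g_0$, and write the others as $g=g_0a$. Then $H(a)\le2\tau$. We use the $(\epsilon\tau/2)$-grid and work in rounds. Round $i$ starts with an empty table and a set $W_i$ of rotations in distinct cells. Each member of $W_i$ is a known product of $i$ of the $a$'s, and $W_0=\{I\}$.

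For each $a$ in turn, sample $O(\log m)$ elements $w\in W_i$. If some $aw$ falls in a cell with a table entry $a'w'$, record this collision. Otherwise call $a$ a *generator*, and insert each element of $aW_i$ whose cell is still empty. When a round has produced $\lceil m^{\gamma/4}\rceil$ generators, let $W_{i+1}$ be the table and start the next round.

With high probability, whenever $a$ becomes a generator, at least half of $aW_i$ lies in empty cells. By left invariance of $D$, a cell contains $O(1)$ elements of $aW_i$. Hence $|W_{i+1}|=\Omega(m^{\gamma/4}|W_i|)$. But $H\le2i\tau$ on $W_i$, so Theorem 1 gives $|W_i|=O(i^9m^{3/2})$. Therefore some round $i=O(1/\gamma)$ processes the entire list.

In that round, each $a$ either is a generator or has a collision. A collision gives
$$aP-P=-a(wP-P)+(awP-a'w'P)+(a'w'P-P),$$
where the middle term has norm at most $\epsilon\tau/2$. For a product of generators,
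$$s_1\cdots s_iP-P=\sum_js_1\cdots s_{j-1}(s_jP-P).$$
Also $gP-Q=g_0(aP-P)+(g_0P-Q)$. So, up to error $\epsilon\tau/2$, each $gP-Q$ is a sum of $O(1/\gamma)$ rotated copies of $g_0P-Q$ and of $\pm(sP-P)$ for generators $s$.

By Fact 1, these $O(m^{\gamma/4})$ measures can be written as bundles of length at most $4\tau$. Preprocess them by Lemma 1, and answer each query by the median of $O(\log m)$ estimates. □

**Theorem 2.** *Let $P,Q$ be $m$-rigid structures with integer coordinates in $[-\Delta,\Delta]$. A rigid transformation and a matching of cost at most $(1+\epsilon)\mathcal A(P,Q)$ can be computed*

1. *in $O(m^{3/2+\gamma}\log^2\Delta)$ time with probability at least $1-1/m$, for any fixed $\epsilon,\gamma>0$;*
2. *deterministically in $m^{5/2}\,\mathrm{poly}(\log m,1/\epsilon)\log\Delta$ time, for any $\epsilon\in(0,1)$.*

*Proof.* Suppose that all estimates are correct. By induction, $F\le4\tau$ on $N_\tau$, and every rotation with $F\le\tau$ is within distance $\tau$ of $N_\tau$. By Theorem 1, $|N_\tau|=O(m^{3/2})$. Each iteration therefore evaluates $O(m^{3/2})$ rotations, all of cost $O(\tau)$.

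In Step 3, the matching has length at most $8\tau<0.08/\Delta$. Corresponding squared distances in $P$ and $Q$ then differ by at most $8\tau\cdot4\sqrt3\Delta<1$. They are integers, so they are equal, and the matching extends to an isometry.

In Step 4, we have $\tau/2<\min F\le4\tau$. Let $(g^*,v^*)$ be an optimal orientation-preserving transformation, of cost $OPT$. Comparing means, as in [14], gives $m|v^*|\le OPT$. Hence $F(g^*)\le2\,OPT$, and
$$\tau/4<OPT\le4\tau,\qquad F(g^*)\le8\tau,\qquad|v^*|\le4\tau/m.$$
So the output has cost $OPT+O(\epsilon\tau)=(1+O(\epsilon))OPT$. Fact 1 supplies the matching, and we rescale $\epsilon$.

There are $O(\log(m\Delta))$ iterations. For part 1, take medians over $O(\log(m\Delta))$ runs of Lemma 2 with a smaller $\gamma$. In Step 4, do this once for each translation $v$, with $Q-v$ in place of $Q$. For part 2, evaluate each candidate by Fact 1. □

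## 4 A lower bound

In this section, we show that the size of the net reflects a real computational obstacle.

**Theorem 3.** *Assume randomized SETH. For any constants $C,\gamma>0$, no algorithm, given $\epsilon$ and two $m$-rigid structures, computes a $(1+\epsilon)$-approximation of their alignment cost in $O(\epsilon^{-C}m^{3/2-\gamma})$ time with bounded error. This holds even for integer coordinates bounded by a polynomial in $m$.*

We first build a network of *conductors*, which are connected unions of curves along which travel is free. Small conductors called *islands* rotate with $P$, and the others belong to $Q$. An island can close a gap in the network of $Q$, and so reveal a digit of the rotation.

A single gap is far too small to affect the cost. We therefore combine many gaps using finite differences along lines, as in the self-correction of polynomials [11]. Finally, we turn the network into two point sets.

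### 4.1 The network

Take a formula on $N$ variables with bounded clause width and no repeated clauses. Let $t$ be a large integer and $b$ a large power of two, both depending only on $C$ and $\gamma$. Put
$$S=\Big\lceil\frac{N}{3\log_2(b/4)}\Big\rceil,\qquad K=\lceil b^{S/t}\rceil,\qquad s=t+1 .$$
Choose a constant $q$, divisible by $b$, such that $\zeta=(t+1)2^s/q$ satisfies $6\cdot2^{st}\zeta<1/b$. Define scales by
$$R_t=1/K,\qquad R_{j-1}=R_j/(100s^2K).$$
Hidden constants may depend on $t$, $b$ and the clause width. The notation $\tilde O,\tilde\Omega$ also hides powers of $N=\Theta(\log K)$. A small parameter $\delta=\tilde\Omega(1)$ is fixed below.

**Storing an assignment.** For $g\in O(3)$, let
$$y_1=\langle e_1,g^{-1}e_3\rangle,\qquad y_2=\langle e_2,g^{-1}e_3\rangle,\qquad y_3=\langle e_2,g^{-1}e_1\rangle .$$
Every triple in $[0,1/4]^3$ is attained by a rotation: first choose $g^{-1}e_3$, then turn about it.

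Split the variables into $3S$ blocks $(i,r)$, where $1\le i\le3$ and $0\le r<S$. Each block takes a value $a\in\{0,\dots,b/4-1\}$. The *phase* of block $(i,r)$ is $4b^ry_i\bmod1$, and the value $a$ is represented by the interval $I_a=[4a/b,(4a+1)/b]$. By choosing the base-$b$ digits of the numbers $4y_i$, we can represent any assignment with a rotation.

**Gadgets.** We describe the conductors of $Q$ by a position $x\in\mathbb R^2$ and a height $z>0$. These stand for the point $(1+z)\sigma(x)$, where $\sigma(x)=(x,\sqrt{1-|x|^2})$. The chart is bi-Lipschitz for $|x|,|z|\le1/8$, which is all we use.

A *gadget* of level $j\le t$ has a center $x$, a unit direction $e\in\mathbb R^2$, a *frequency* $\xi\in\mathbb R^3$ with $|\xi|=O(K^t)$, and a *claim* $\theta\in\frac1q\mathbb Z/\mathbb Z$. Its *error* under $g$ is the distance modulo 1 between $\theta$ and
$$\psi(x)=\langle\xi,g^{-1}\sigma(x)\rangle .$$
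The gadget lies within horizontal distance $R_j$ of $x$, at heights at most $R_j/2$. It has an *entry* above $x-R_je$ and an *exit* above $x+R_je$. A conductor of the next level reaches either of these terminals by a *post*, a vertical segment starting $\delta R_j$ above the terminal.

**Level $j\ge1$.** Put $r=R_{j-1}$, and measure angles about $x$ from $-e$. *Ray* $a$, for $1\le a\le K$, has angle $\pi(a-\frac12)/K$. *Lane* $a$, for $0\le a\le K$, has angle $\pi a/K$.

On each ray place $K$ *rows*, indexed by the integers $sK\le i<(s+1)K$. Let $h$ be the vector of length $10ir$ along the ray. Row $i$ consists of $s$ child gadgets of level $j-1$, centered at $x+h,\dots,x+sh$. They have frequency $\xi$ and point along the ray. The products $li$ with $1\le l\le s$ are distinct, so all centers are at least $10r$ apart.

Let $c_l=(-1)^{l+1}\binom sl$. The $s$-th finite difference of $\psi$ is $O(|\xi||h|^s)=O(1/K)$. Thus, for every $g$,
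$$\psi(x)=\sum_{l=1}^sc_l\,\psi(x+lh)+O(1/K).\tag{7}$$
In each row, choose the claims $\theta_1,\dots,\theta_{s-1}$ independently and uniformly. Since $c_s=\pm1$, the equation $\sum c_l\theta_l=\theta$ determines $\theta_s$.

The gadget has two kinds of level-$j$ conductors.

- A *link* joins the exit of a child to the entry of the next child in its row.
- *Bus* $a$, for $0\le a\le K$, joins the last exits of all rows on ray $a$ and the first entries of all rows on ray $a+1$.

To draw bus $a$ or a link on ray $a$, raise its posts to a common height. Continue along circular arcs about $x$ to lane $a$, and join the arcs along that lane. Buses alternate between heights $2r$ and $4r$. The links on each ray take distinct heights $6r,8r,\dots$. Extend buses $0$ and $K$ along their lanes to radius $R_j$; their ends are the entry and exit.

Distinct level-$j$ conductors are $\Omega(r)$ apart, and so are distinct children. Apart from its own two posts, a child is $\Omega(r)$ away from all level-$j$ conductors.

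**The top level.** For each clause, list all choices of a block, a value $a$ of that block which satisfies the clause, and a multiple $\theta$ of $1/q$ in $I_a$. For each choice create $N$ *pairs* of level-$t$ gadgets.

Give the pairs distinct, equally spaced numbers $u\in[1/20,1/10]$. The two gadgets of a pair have centers $(\pm u,0)$ and direction $(1,0)$. We have
$$\sigma(u,0)+\sigma(-u,0)=2\sqrt{1-u^2}\,e_3,\qquad\sigma(u,0)-\sigma(-u,0)=2ue_1 .$$
So we can choose their frequencies, of norm $O(K^t)$, such that their two values of $\psi$ add up to the phase of the block for every $g$. Choose their claims uniformly, subject to having sum $\theta$.

A link joins the exit of the first gadget of each pair to the entry of the second. Bus $a$ joins the last exits of the pairs of clause $a$ and the first entries of the pairs of clause $a+1$. These conductors have level $t+1$. Draw them at distinct heights $2R_t,4R_t,\dots$, with straight connections from their posts to the lane $x_2=2R_t$. The separation properties above hold with $r=R_t$.

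**Level 0 and the islands.** A *type* is a pair $(\xi,\theta)$ consisting of the frequency of a level-$t$ gadget and any claim. Number the types $1,\dots,Y$, listing them separately for each level-$t$ gadget. Then $Y=\tilde O(1)$, and $Y$ is at least $N$ and at least the number of clauses. Put
$$\delta=Y^{-4},\qquad\rho=R_0/10^4,\qquad d_i=\rho(1+i/Y)/2 .$$

A level-0 gadget is a *leaf*. For a leaf of type $i$, choose $x'$ uniformly within $R_0/10$ of its center. Move from $x'$ in direction $e$ to the point $x''$ with $|\sigma(x')-\sigma(x'')|=d_i$. We call $\sigma(x')$ and $\sigma(x'')$ its *contacts*. The leaf consists of two straight *leads*. They run from $(x',\delta R_0)$ to its entry and from $(x'',\delta R_0)$ to its exit, and both terminals have height $R_0/2$.

For $P$, take $10\rho$-separated sites on the unit sphere with covering radius at most $R_0/100$. Each site $y$ independently chooses a uniform type $i=(\xi,\theta)$ and a uniform point $y'$ on the sphere at distance $d_i$ from $y$. If $\langle\xi,y\rangle$ is within $2\zeta$ of $\theta$ modulo 1, create an island consisting of the segments from $y$ and $y'$ to $(1-\rho)y$. Islands are conductors of level 0.

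### 4.2 Crossing the network

From now on, the islands are moved by $g$.

**Lemma 3.** *There is $\Gamma=\Theta(R_t/Y^2)$ with the following property. If the formula is unsatisfiable, then for every $g\in O(3)$ there is a $\frac12$-Lipschitz function with values in $[0,\Gamma]$ that is constant on every conductor, equals $0$ on the first top-level bus, and equals $\Gamma$ on the last.*

*Proof.* Call a level-$j$ gadget *false* if its error exceeds $3\cdot2^{sj}\zeta$. By (7) and $\sum|c_l|=2^s-1$, every row of a false gadget contains a false child.

Say that an island is *attached* to a lead if their distance is at most $d=c\rho/Y$, where $c$ is a small constant. Leads lie outside the unit sphere and islands inside it, and both leave it at angles bounded away from zero. So attachment puts an end of the island within $O(d)$ of the lead's contact.

Suppose that an island is attached to both leads of a leaf. The distance between its ends is then within $O(d)$ of the distance between the contacts, so the island and the leaf have the same type. The leaf has error at most $2\zeta+O(|\xi|R_0)\le3\zeta$, and is not false.

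The *body* of a gadget consists of its conductors, those of its descendants, and the islands attached to them. We claim that every false level-$j$ gadget admits an $O(Y)$-Lipschitz function, defined on its body and on the upward vertical half-lines from its terminals, such that:

- its values lie in $[0,R_j]$;
- it is constant on each conductor;
- it is $0$ on the entry's half-line and $R_j$ on the exit's.

For a leaf, give one lead and its islands the value $0$, and the other lead and its islands the value $R_0$. The two groups are at least $d$ apart.

For $j\ge1$, give bus $a$ the value $ar$. In each row on ray $a$, choose a false child and use its function plus $(a-1)r$. Give everything before it in the row the value $(a-1)r$, and everything after it the value $ar$.

Consider two points at distance less than a small constant times $r$. They lie on one conductor (with its half-line, if any), or in one child's body and posts. In both cases the Lipschitz bound holds.

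For all other pairs, note that the function differs by $O(r)$ from $Kr/\pi$ times the polar angle. The latter function is $O(1)$-Lipschitz, because all points lie in a half-plane at radius at least $Kr$. Multiplying by the constant $R_j/(Kr)$ proves the claim.

If neither gadget of a top-level pair is false, the phase of its block is within $1/b$ of the chosen interval $I_a$. These enlarged intervals are disjoint for different $a$. Since the formula is unsatisfiable, some clause must therefore have a false gadget in every pair. Use the value $0$ before these gadgets and $R_t$ after them. The same argument gives an $O(Y)$-Lipschitz function.

Extend this function to $\mathbb R^3$ with values in $[0,R_t]$. Give each unattached island the value at one of its points. Such an island has diameter $O(\rho)$ and is at least $d$ from every other conductor. The Lipschitz constant on the conductors thus becomes $O(Y\rho/d)=O(Y^2)$. Rescale and extend once more. □

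**Lemma 4.** *There are weights $w_j=\tilde O(K^{j-t})$ for $j\le t$, and $w_{t+1}=1$, with the following property. If $g$ represents a satisfying assignment, then with probability $1-o(1)$ over the construction there is a random path from the first top-level bus to the last such that:*

- *it visits each level-$j$ conductor at most once, with probability at most $w_j$;*
- *it leaves the conductors only for $O(1)$ jumps of length $O(\delta R_j)$ at each level-$j$ gadget it visits, and these bounds sum to $o(\Gamma)$.*

*Proof.* Call a level-$j$ gadget *true* if its error is at most $(t-j+1)2^s/q$. Each clause has a choice whose $\theta$ is within $1/q$ of the phase. Each of its $N$ pairs independently consists of two true gadgets with probability at least $1/q$. So with probability $1-o(1)$, every clause has such a pair.

In a row of a true gadget, the first $s-1$ claims all have error at most $1/(2q)$ with probability at least $q^{1-s}$. In that case, (7) shows that all $s$ children are true.

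A leaf is *bridged* if an island has its ends within $O(\delta R_0)$ of the two contacts. For a true leaf, fix a site $y$ with $|gy-\sigma(x)|\le R_0/100$. The first contact is within $\delta R_0$ of $gy$ with probability $\Omega(\delta^2)$. The site chooses the right type with probability $1/Y$, and the right direction up to $\delta$ with probability $\Omega(\delta)$. Its island is then created, since the leaf has error at most $\zeta$. Distinct leaves use independent choices.

Call a row *open* if its children are true and, if they are leaves, bridged. Given the higher levels, the rows of a true gadget are independently open with probability at least $2\kappa$, for some $\kappa=\tilde\Omega(1)$. By Chernoff's bound and a union bound, with probability $1-o(1)$ every ray of every true gadget has at least $\kappa K$ open rows.

Cross one pair of true gadgets for each clause. Inside a gadget, recursively cross a uniformly chosen open row on each ray. At a leaf, cross its island. This gives the visit probabilities with $w_j=(\kappa K)^{j-t}$. The path visits at most $2Y(sK)^{t-j}$ gadgets of level $j$, so the jump bounds sum to $O(Y\delta R_t)=o(\Gamma)$. □

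### 4.3 From the network to rigid structures

*Proof of Theorem 3.* We first replace conductors by signed measures, and then signed measures by point sets.

**Alternating masses.** Put $h_j=\delta^2R_{\max\{j-1,0\}}$. Replace each level-$j$ conductor $Z$ by the connected graph formed by the edges of all cubes of $h_j\mathbb Z^3$ that meet it. For islands, do this before applying $g$. A level-$j$ conductor is $\Omega(h_j/\delta)$ away from every other conductor of level at most $j$, so these graphs remain well separated.

For each edge, put mass $w_j$ at its even end and $-w_j$ at its odd end. Let $X$ be the resulting measure for the islands. Let $X'$ be the measure for the other conductors, with extra mass $-1$ at an odd vertex $o$ of the first top-level bus and $+1$ at an odd vertex $o'$ of the last.

Let $\Lambda$ be the sum of $w_jh_j$ over all edges. For $1\le j\le t$, there are $\tilde O(K^{2(t-j)})$ level-$j$ gadgets, each with level-$j$ conductors of total length $O(K^2R_j)$. Level 0 has total length $\tilde O(1/R_0)$, and level $t+1$ has total length $\tilde O(1)$. Since $R_j=\Theta(K^{j-t-1})$, we obtain
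$$\Lambda=\tilde O(K),\qquad\Gamma=\tilde\Omega(1/K).\tag{8}$$

For a 1-Lipschitz $f$, let $\mathrm{slack}(Z)$ be the sum, over the edges of $Z$, of the nonnegative numbers $h_j-f(\text{even end})+f(\text{odd end})$. Writing $j(Z)$ for the level of $Z$, we have
$$\int f\,d(gX+X')=\Lambda+f(o')-f(o)-\sum_Zw_{j(Z)}\,\mathrm{slack}(Z).\tag{9}$$
Across each edge, $f-h_j\mathbf 1_{\text{even}}$ changes by exactly that edge's slack. So $f$ varies by at most $\mathrm{slack}(Z)+O(h_j)$ on $Z$.

If the formula is satisfiable, apply this along the path of Lemma 4 and take expectations. The terms $O(h_j)$ are absorbed by the bounds on the adjacent jumps. By (9),
$$\|gX+X'\|\le\Lambda+o(\Gamma)\quad\text{for some }g.\tag{10}$$

If the formula is unsatisfiable, give each graph the value of its conductor from Lemma 3, and add $h_j$ at even vertices. By the separation of the graphs, this function is 1-Lipschitz. All its slacks vanish, so
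$$\|gX+X'\|\ge\Lambda+\Gamma\quad\text{for all }g\in O(3).\tag{11}$$

**Removing negative mass.** Partition spheres about the origin into cells by radially projecting dyadic grids on the surface of a cube. Round the radius of each level-$j$ atom to a multiple of $h_j/K^3$. Then spread the atom uniformly over a cell of diameter $\Theta(h_j/K^3)$ on that sphere. This changes $X$ and $X'$ by $O(\Lambda/K^3)=o(\Gamma)$ in norm.

The new measures $\tilde X,\tilde X'$ lie on $\tilde O(K^4)$ spheres. Their densities are $O(\sum_jw_jK^6/h_j^2)=\tilde O(K^{t+10})$. Let $U$ have a constant density on all these spheres, equal to this bound and at least $K^{t+10}$. Then $U$ is invariant under $O(3)$. The measures $U+\tilde X$ and $U-\tilde X'$ are nonnegative and have the same mass $M=\tilde O(K^{t+14})$.

Refine the spheres into $m_0=\tilde O(K^4/\eta^2)$ cells of diameter $\Theta(\eta)$, where $\eta=K^{-t-17}$. In each of the two measures, move all mass to the cell centers. Round it to multiples of $M/m_0$ by carrying remainders along a path of length $O(m_0\eta)$ through the centers. The total change in norm is $O(M\eta)=o(\Gamma)$.

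This gives two multisets of $m_0$ points. Add $2m_0$ points at the origin to each, and call the results $P$ and $Q$. Moving each point by at most $\eta$ makes the points distinct and puts them on a grid of spacing $1/\mathrm{poly}(K)$. We have $m=3m_0\le K^{2t+39}$ for large $K$. The construction takes $\tilde O(m)$ time and needs only $O(\log K)$-bit precision.

**Translations.** Up to $o(\Gamma)$, the quantity $(M/m_0)\,Cost(gP+v,Q)$ is the norm of the following measure: $U+g\tilde X$ translated by $v$, minus $U-\tilde X'$, plus mass $2M$ at $v$, minus mass $2M$ at the origin. For $v=0$, this norm is $\|gX+X'\|\pm o(\Gamma)$.

Suppose that the formula is unsatisfiable. If $|v|\le1/4$, extend the function proving (11) by $f(0)=0$ and $f(v)=|v|$. It remains 1-Lipschitz, because all atoms lie near the unit sphere and have values $o(1)$. Translating $U+g\tilde X$ loses at most $M|v|$, while the points at the origin gain $2M|v|$. If $|v|>1/4$, a linear function gives at least $3M|v|-\tilde O(K)>\Lambda+\Gamma$.

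Thus $(M/m_0)\mathcal A(P,Q)$ is at least $\Lambda+\Gamma-o(\Gamma)$ for an unsatisfiable formula. By (10), it is at most $\Lambda+o(\Gamma)$ for a satisfiable one, with probability $1-o(1)$.

**Running time.** By (8), accuracy $\epsilon=K^{-3}$ separates the two cases. We may assume $\gamma\le1/2$. Take $t\ge(3C+59)/\gamma$. The reduction and the supposed algorithm together take time
$$\tilde O(m)+O\big(K^{3C+(2t+39)(3/2-\gamma)}\big)=O(K^{(3-\gamma)t}).$$
Since $K^{3t}=O(2^{N\log_2b/(\log_2b-2)})$, this is $O(2^{(1-\gamma/4)N})$ for large $b$. The saving does not depend on the clause width, which contradicts SETH. □

## 5 $k$-Prototype learning

Given $m$-rigid structures $P_1,\dots,P_n$, the $k$-prototype learning problem asks for $m$-rigid structures $Q_1,\dots,Q_k$ minimizing $\sum_i\min_j\mathcal A(P_i,Q_j)$. By [8, Lemma 2 and Theorem 3], $\mathcal A$ satisfies the triangle inequality, and a $\lambda$-approximate $k$-median of the inputs under $\mathcal A$ is a $2\lambda$-approximation for this problem.

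**Corollary 1.** *Fix $\epsilon,\gamma>0$. For integer coordinates in $[-\Delta,\Delta]$, a $2\lambda(1+\epsilon)$-approximation for $k$-prototype learning can be computed with probability at least $2/3$ in $O(n^2m^{3/2+\gamma}\log^2\Delta\log n+n^3)$ time, plus one call to a $\lambda$-approximation for metric $k$-median.*

*Proof.* For each pair, keep the best of $O(\log n)$ runs of Theorem 2. Replace these costs by shortest-path distances. The result is a metric between $\mathcal A$ and $(1+\epsilon)\mathcal A$, to which we apply the $k$-median algorithm. □

*Remark 2.* For $n=2$ and $k=1$, the optimal value is $\mathcal A(P_1,P_2)$. So Theorem 3 also applies to approximating the optimal value of prototype learning.

## 6 Conclusion

We have shown that a multi-level net gives a guaranteed alignment if it keeps $O(m^{3/2})$ regions, and that for fixed accuracy these regions can be evaluated in nearly that much time. Under randomized SETH, no scheme polynomial in $1/\epsilon$ has a smaller exponent. Our results concern equal sizes and unsquared Euclidean costs, and the constants in the faster algorithm are too large for practical use. Two questions remain open: whether exponent $3/2$ is attainable with polynomial dependence on $1/\epsilon$, and whether it can be beaten when $\epsilon$ is fixed.
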